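# Learning ergodic dynamical systems from a trajectory: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the guarantees of Kachaiev, Villa and Rosasco (2026) for regularized least squares on one trajectory of a uniformly geometrically ergodic Markov process with arbitrary initial law. The original proof uses two-sided concentration of the empirical covariance operator, derived from the Poisson equation. We observe that a lower bound suffices, and that it follows from Chebyshev's inequality by cutting the trajectory into blocks and discarding the bad ones. Together with the optimality condition of the estimator and a direct estimate of the noise, this yields both the finite-sample bound and universal consistency. The proof also removes the squared relaxation time from the error bound. It applies as well to vector-valued, higher-order and finite-state systems, and to Koopman operators.

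## 1 Introduction

Predicting the next state of a stochastic system from one observed run is a regression problem with dependent inputs whose law changes over time. Kachaiev, Villa and Rosasco (2026), abbreviated KVR below, analyze it under uniform geometric ergodicity, measuring the error against the invariant measure. Their main theorem (Theorem 3.6) is a high-probability bound for regularized least squares, which gives the rate $T^{-1/2}$ for well specified models and any initial law. They also prove strong universal consistency (Theorem 3.4).

Their proof has an analytic and a probabilistic part. The analytic part splits the error at the population ridge solution and bounds the two pieces by spectral calculus and a Neumann series. This leaves three random terms. One is controlled by the Bernstein inequality of Pinelis (1994). For the other two, KVR solve a Hilbert-space-valued Poisson equation, decompose each sum into a martingale and a remainder, and apply a second inequality of Pinelis.

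Most of these steps can be avoided. The optimality condition of the estimator already controls its error along the trajectory. What remains is to show that a model which is small along the trajectory is small under the invariant measure. This is a *lower* bound on a sum of squares, so any part of the sum may be thrown away. We cut the trajectory into about $2\log(1/\delta)$ blocks. A second moment calculation shows that each block represents the invariant measure well with conditional probability at least $15/16$. With high probability at least half of the blocks do so, and we keep only those.

### 1.1 Related work

We first discuss work on the same problem, and then the origin of the tools we use.

**Learning from Markov trajectories.** The setting and the theorems are due to KVR, and we know of no other proof under their hypotheses. Kachaiev, Brogat-Motte, Villa and Rosasco (2026) obtain faster rates for stationary trajectories under spectral gap, contraction, source and capacity conditions. Their concentration bound has the square root of a relaxation time in its leading term, and again uses the Poisson equation. Kachaiev (2026) gives a short proof of scalar and matrix Hoeffding inequalities under a spectral gap. Those inequalities do not cover infinite-dimensional covariances or arbitrary initial laws. For independent data, Mourtada and Rosasco (2022) give an elementary analysis of ridge regression in expectation, based on exchangeability.

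**One-sided estimates.** That least squares needs only a lower bound on the empirical quadratic form is the principle of the small-ball method (Mendelson, 2015). Mendelson (2017) proves such bounds on a majority of blocks of an independent sample. For dependent data, Simchowitz et al. (2018) and Ziemann and Tu (2022) combine lower bounds with martingale estimates of the noise, which keeps the mixing time out of the leading term. We follow this general plan.

**Blocks and second moments.** Amplifying Chebyshev's inequality by a majority of blocks is the median-of-means argument of Nemirovsky and Yudin (1983). Lerasle and Oliveira (2011) use it for block Gram matrices and for mixing data, and Hsu and Sabato (2016) for ridge regression. Those works construct new estimators, whereas our blocks occur only in the proof. Second moments of empirical covariance operators along stationary trajectories are computed by Philipp et al. (2024).

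**Martingale inequalities.** Up to constants, our noise estimate is a case of Theorem 3.3 in Pinelis (1994). We prove it by his exponential moment method, with $\exp\sqrt{1+\|x\|^2}$ in place of his $\cosh\|x\|$, and claim no novelty for the inequality.

### 1.2 Summary of contributions and plan of the paper

- **An elementary proof.** One inequality gives both the finite-sample bound and consistency. We use no population ridge solution, operator inverse, spectral theorem or Poisson equation, and we quote no exponential concentration inequality or ergodic theorem. The two-sided inequality of KVR (their Theorem C.1) is bypassed, not reproved.
- **A stronger bound.** The ergodicity constants enter only the lower threshold on the regularization parameter, and they do so under a square root.
- **The extensions.** A single statement contains the four further finite-sample theorems of KVR.

Section 2 states the ergodicity assumption. Section 3 gives the guarantees and the three estimates behind them, Section 4 the extensions, and Section 5 some closing remarks. All proofs are in the appendices.

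## 2 Markov processes and ergodicity

Let $(X_t)_{t\ge0}$ be a time-homogeneous Markov process on a measurable space $\mathcal X$ with nontrivial $\sigma$-algebra. Its transition kernel is $P$ and its initial law is arbitrary. We write $\mathcal F_t=\sigma(X_0,\dots,X_t)$ and $P^tg(x)=\int g(y)\,P^t(x,dy)$. All Hilbert spaces are real and separable.

**Assumption 2.1 (Uniform geometric ergodicity).** There are a probability measure $\pi$ and constants $C<\infty$, $\rho\in[0,1)$ such that
$$|P^t(x,B)-\pi(B)|\le C\rho^t$$
for all $x\in\mathcal X$, all measurable $B$ and all $t\ge0$.

This follows from Assumption 2.4 of KVR, with the same constants, under either normalization of the total variation norm. Writing $\pi g=\int g\,d\pi$, we use it in the form
$$|P^tg(x)-\pi g|\le 2C\rho^t\|g\|_\infty \tag{1}$$
for bounded measurable real functions $g$. Set
$$\tau=\frac{C}{1-\rho}.$$
Taking $t=0$, with one point in $B$ and one outside, shows that $2C\ge1$. Hence $\tau\ge1/2$.

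## 3 Learning dynamical systems with scalar-valued states

### 3.1 Setting

Let $\mathcal X=\mathbb R$. From $X_0,\dots,X_T$ we wish to estimate
$$f_\star(x)=\int x'\,P(x,dx').$$
Define
$$\|f\|_\pi^2=\int f^2\,d\pi,\qquad \|f\|_T^2=\frac1T\sum_{t=0}^{T-1}f(X_t)^2,$$
and let $\langle\cdot,\cdot\rangle_T$ be the bilinear form associated with $\|\cdot\|_T$. The excess risk of $f$ is $\mathcal E(f,f_\star)=\|f-f_\star\|_\pi^2$.

### 3.2 Least squares estimator

Let $\Phi$ be a measurable map from $\mathcal X$ to a Hilbert space $\mathcal H$, and put $f_w=\langle w,\Phi(\cdot)\rangle$. For $\lambda>0$ the estimator is $\widehat f_\lambda=f_{\widehat w_\lambda}$, where
$$\widehat w_\lambda=\operatorname*{arg\,min}_{w\in\mathcal H}\ \frac1T\sum_{t=0}^{T-1}\big(X_{t+1}-f_w(X_t)\big)^2+\lambda\|w\|^2. \tag{2}$$

### 3.3 Learning guarantees

The remaining hypotheses are those of KVR.

**Assumption 3.1 (Moments and boundedness).** There are $R,\kappa,\sigma,M>0$ such that, for every $x$, we have $\int|x'|^2P(x,dx')\le R^2$, $\|\Phi(x)\|\le\kappa$, and
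$$\int|x'-f_\star(x)|^m\,P(x,dx')\le\frac{m!}{2}\sigma^2M^{m-2},\qquad m=2,3,\dots \tag{3}$$

**Theorem 3.2 (Universal consistency).** *Suppose that Assumptions 2.1 and 3.1 hold and that $\inf_w\|f_w-f_\star\|_\pi=0$. If $\lambda_T\to0$ and $\log T/(\lambda_T^2T)\to0$, then $\mathcal E(\widehat f_{\lambda_T},f_\star)\to0$ almost surely.*

For $T\ge1$ and $\delta\in(0,1)$ we write throughout
$$L=\log(6/\delta),\qquad \lambda_{\min}=8\kappa^2\sqrt{\frac{\tau L}{T}}.$$

**Theorem 3.3 (Rates for well specified systems).** *Suppose that Assumptions 2.1 and 3.1 hold and that $f_\star=f_{w_\star}$ for some $w_\star\in\mathcal H$. With probability at least $1-\delta$, for all $\lambda\ge\lambda_{\min}$,*
$$\mathcal E(\widehat f_\lambda,f_\star)\le\frac{41\kappa^2}{\lambda}\left(\frac{\sigma^2L}{T}+\frac{M^2L^2}{T^2}\right)+4\lambda\|w_\star\|^2. \tag{4}$$
*In particular, any admissible choice $\lambda\asymp T^{-1/2}$ gives the rate $T^{-1/2}$. For $\lambda=\lambda_{\min}$ and $T\ge L$,*
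$$\mathcal E(\widehat f_\lambda,f_\star)\le\left(\frac{6(\sigma^2+M^2)}{\sqrt\tau}+32\kappa^2\|w_\star\|^2\sqrt\tau\right)\sqrt{\frac LT}.$$

**Comparison with the original statement.** Theorem 3.6 of KVR reads
$$\mathcal E(\widehat f_\lambda,f_\star)\lesssim\tau^2D\left(\frac{2L}{\lambda T}+\frac1{\lambda T^2}\right)+\lambda\|w_\star\|^2
\quad\text{for}\quad
\lambda\ge\Lambda=8\kappa^2\tau\left(\sqrt{\frac{2L}T}+\frac1T\right). \tag{5}$$
Here $D$ collects the constants of their Proposition 3.8, and a term of order $\kappa^2M^2L^2/(\lambda T^2)$ in that proposition is suppressed as being of higher order.

Since $2\tau\ge1$, we have $\lambda_{\min}\le\Lambda$. For $T\ge L$, therefore, (4) gives (5) with $D=\kappa^2(\sigma^2+M^2)$ and an absolute implied constant. For all $T$ and $\delta$, it gives (5) with the suppressed term restored, which is what KVR prove. They suggest that the factor $\tau^2$ may come from their method, and (4) confirms this.

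**Remark 3.4 (The term in $L^2$).** This term cannot be dropped uniformly in $\delta$. Take independent standard Laplace states, $\Phi\equiv1$, $w_\star=0$, $T=1$ and $\lambda=\Lambda\asymp\sqrt L$, and let $\delta\to0$. Then $\widehat f_\lambda=X_1/(1+\lambda)$. With probability $2\delta$ its excess risk exceeds $\log^2(1/(2\delta))/(1+\lambda)^2\asymp L$, while the right side of (5) is $O(\sqrt L)$.

### 3.4 Error along the trajectory and under the invariant measure

The theorems follow from three estimates. Let
$$\varepsilon_t=X_{t+1}-f_\star(X_t),\qquad \xi=\frac1T\sum_{t=0}^{T-1}\varepsilon_t\Phi(X_t).$$
The first estimate is deterministic. It is a form of the usual basic inequality for least squares.

**Proposition 3.5 (Error along the trajectory).** *For all $\lambda>0$ and $w\in\mathcal H$, the vector $u=\widehat w_\lambda-w$ satisfies*
$$\|f_u\|_T^2+\lambda\|u\|^2\le\|f_\star-f_w\|_T^2+\frac{\|\xi-\lambda w\|^2}{\lambda}.$$

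The second passes from the trajectory to the invariant measure.

**Proposition 3.6 (One-sided comparison).** *Suppose that Assumption 2.1 holds and $\|\Phi\|\le\kappa$. With probability at least $1-\delta/2$,*
$$\|f_u\|_\pi^2\le2\big(\|f_u\|_T^2+\lambda_{\min}\|u\|^2\big)\qquad\text{for all }u\in\mathcal H.$$

The third bounds the noise and does not use ergodicity.

**Proposition 3.7 (Noise).** *Suppose that (3) holds and $\|\Phi\|\le\kappa$. With probability at least $1-\delta/2$,*
$$\|\xi\|\le\frac52\kappa\sigma\sqrt{\frac LT}+2\kappa M\frac LT.$$

On the event of Proposition 3.6, the first two estimates combine to give, for all $w\in\mathcal H$ and $\lambda\ge\lambda_{\min}$,
$$\|\widehat f_\lambda-f_w\|_\pi^2\le2\|f_\star-f_w\|_T^2+\frac{4\|\xi\|^2}{\lambda}+4\lambda\|w\|^2. \tag{6}$$
Theorem 3.3 is the case $w=w_\star$. Theorem 3.2 follows by letting $f_w$ approach $f_\star$.

## 4 Learning dynamical systems with vector-valued outputs

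Now let $\mathcal X$ be as in Section 2. Let $Y$ be a measurable map from $\mathcal X$ to a Hilbert space $\mathcal Y$, integrable under each $P(x,\cdot)$, and set
$$f_\star(x)=\int Y(x')\,P(x,dx').$$
The models are $f_W=W^*\Phi(\cdot)$, where $W:\mathcal Y\to\mathcal H$ is Hilbert–Schmidt. The estimator $\widehat f_\lambda$ corresponds to the minimizer of
$$\frac1T\sum_{t=0}^{T-1}\|Y(X_{t+1})-f_W(X_t)\|_{\mathcal Y}^2+\lambda\|W\|_{\rm HS}^2.$$
In $\|\cdot\|_\pi$, $\|\cdot\|_T$ and $\mathcal E$, absolute values become norms in $\mathcal Y$.

**Theorem 4.1 (Rates for vector-valued outputs).** *Suppose that Assumption 2.1 holds, $\|\Phi\|\le\kappa$, and (3) holds with $\|Y(x')-f_\star(x)\|_{\mathcal Y}$ in place of $|x'-f_\star(x)|$. If $f_\star=f_{W_\star}$, then the conclusions of Theorem 3.3 hold with $\|W_\star\|_{\rm HS}$ in place of $\|w_\star\|$.*

The remaining finite-sample theorems of KVR are special cases.

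**Vector-valued states (their Theorem 4.4).** Take $\mathcal Y=\mathcal X$ and $Y(x)=x$.

**Higher-order systems (their Theorem 5.5).** Use the chain of windows of $p$ consecutive states, on which ergodicity is assumed, and let $Y$ be the last coordinate. The data contain $T-p+1$ transitions of this chain.

**Finite-state spaces (their Theorem 6.4).** Take $Y(x)=\Phi(x)=e_x$, the one-hot encoding, so that $\kappa=1$ and $W_\star=P$. Suppose that the largest entry of each row of $P$ exceeds the others by at least $\gamma>0$. If $i$ is the maximal coordinate of $f_\star(x)$ and $j\ne i$ is a maximal coordinate of $\widehat f_\lambda(x)$, then
$$\gamma\le\langle e_i-e_j,\,f_\star(x)-\widehat f_\lambda(x)\rangle\le\sqrt2\,\|f_\star(x)-\widehat f_\lambda(x)\|.$$
So the wrongly decoded states have $\pi$-measure at most $2\gamma^{-2}\mathcal E(\widehat f_\lambda,f_\star)$.

**Koopman operators (their Theorem 7.5).** Take $Y=\Phi$. The Koopman operator maps the observable $\langle v,\Phi(\cdot)\rangle$ to $\langle v,f_\star(\cdot)\rangle$, and its estimator maps it to $\langle v,\widehat f_\lambda(\cdot)\rangle$. By Cauchy–Schwarz, the squared $L^2(\pi)$ distance between the two images is at most $\mathcal E(\widehat f_\lambda,f_\star)$, uniformly over $\|v\|\le1$.

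## 5 Conclusions

The guarantees of KVR need ergodicity only through a second moment bound that is uniform in the starting point. Nonnegativity of squares turns this bound into a high-probability comparison of norms, at the cost of a factor $2$. We have not considered faster rates under source or capacity conditions, and we do not claim that the remaining factor $\sqrt\tau$ is optimal.

## Appendix A. Probabilistic estimates

### A.1 A second moment bound

**Lemma A.1.** *Let Assumption 2.1 hold, and let $\Psi$ be a measurable map from $\mathcal X$ to a Hilbert space, with $\|\Psi\|\le b$. Let $(a_t)_{t\ge r}$ be finitely many deterministic weights in $[0,a]$ with sum $1$. Then*
$$\mathbb E\Big[\Big\|\sum_{t\ge r} a_t\Psi(X_t)-\pi\Psi\Big\|^2\,\Big|\,\mathcal F_r\Big]\le8b^2\tau a.$$

*Proof.* Put $Z_t=\Psi(X_t)-\pi\Psi$, so that $\|Z_t\|\le2b$. For $r\le s\le t$, condition on $\mathcal F_s$ and apply (1) to $g=\langle Z_s,\Psi(\cdot)\rangle$, which is bounded by $2b^2$. This gives
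$$\mathbb E[\langle Z_s,Z_t\rangle\mid\mathcal F_s]\le4b^2C\rho^{t-s}.$$
Expanding the square, the quantity to be bounded is at most
$$2\sum_{s}a_s\sum_{t\ge s}a\cdot4b^2C\rho^{t-s}=8b^2\tau a.\qquad\square$$

### A.2 Proof of Proposition 3.6

Let $\Psi(x)=\Phi(x)\otimes\Phi(x)$, an element of the Hilbert space of Hilbert–Schmidt operators on $\mathcal H$. Then $\|\Psi(x)\|_{\rm HS}\le\kappa^2$ and $\langle u,\Psi(x)u\rangle=f_u(x)^2$.

Let $n=\lfloor L\rfloor\ge1$. Cut $[0,T)$ into $2n$ consecutive half-open intervals $I_1,\dots,I_{2n}$ of equal length, and set
$$\Sigma_j=\frac{2n}{T}\int_{I_j}\Psi(X_{\lfloor s\rfloor})\,ds.$$
The integral only serves to avoid rounding: $\Sigma_j$ is an average of the $\Psi(X_t)$ with weights at most $2n/T$. If $r_j$ is the integer part of the left endpoint of $I_j$, then $\Sigma_j$ involves only times $t\ge r_j$, and $\Sigma_1,\dots,\Sigma_{j-1}$ are $\mathcal F_{r_j}$-measurable.

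Call block $j$ *bad* if $\|\Sigma_j-\pi\Psi\|_{\rm HS}>2\lambda_{\min}$, and *good* otherwise. By Lemma A.1 and Chebyshev's inequality,
$$\mathbb P(j\text{ is bad}\mid\mathcal F_{r_j})\le\frac{16\kappa^4\tau n/T}{256\kappa^4\tau L/T}\le\frac1{16}.$$
By successive conditioning, any $n$ given blocks are all bad with probability at most $16^{-n}$. Hence
$$\mathbb P(\text{at least }n\text{ blocks are bad})\le\binom{2n}{n}16^{-n}\le4^{-n}\le e^{1-L}<\frac\delta2.$$

Outside this event, at least $n$ blocks are good. For every $u$, a good block has $\langle u,\Sigma_ju\rangle\ge\|f_u\|_\pi^2-2\lambda_{\min}\|u\|^2$, and every block has $\langle u,\Sigma_ju\rangle\ge0$. Keeping exactly $n$ good blocks, we get
$$\|f_u\|_T^2=\frac1{2n}\sum_{j=1}^{2n}\langle u,\Sigma_ju\rangle\ge\frac12\|f_u\|_\pi^2-\lambda_{\min}\|u\|^2.\qquad\square$$

### A.3 Proof of Proposition 3.7

For $x,y\in\mathcal H$, let $h(x)=\sqrt{1+\|x\|^2}$ and $\Delta=h(x+y)-h(x)$. Then $|\Delta|\le\|y\|$ and $2h(x)\Delta+\Delta^2=2\langle x,y\rangle+\|y\|^2$. Since $h\ge1$, the identity gives $\Delta\le\langle x,y\rangle/h(x)+\|y\|^2/2$. The exponential series therefore yields
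$$e^{\Delta}\le1+\frac{\langle x,y\rangle}{h(x)}+\frac{\|y\|^2}2+\sum_{m\ge2}\frac{\|y\|^m}{m!}. \tag{7}$$

Define $\theta$ by $1/\theta=\kappa\sigma\sqrt{T/L}+2\kappa M$, and put $S_t=\theta\sum_{s<t}\varepsilon_s\Phi(X_s)$. Apply (7) with $x=S_t$, which is $\mathcal F_t$-measurable, and $y=\theta\varepsilon_t\Phi(X_t)$. The linear term has conditional mean zero. By (3) and $\theta\kappa M\le1/2$,
$$\mathbb E\big[e^{h(S_{t+1})-h(S_t)}\mid\mathcal F_t\big]\le1+\frac{(\theta\kappa\sigma)^2}{2}\Big(1+\sum_{k\ge0}2^{-k}\Big)\le e^{\frac32(\theta\kappa\sigma)^2}.$$
Iterating from $h(S_0)=1$ gives $\mathbb E\,e^{h(S_T)}\le\exp\big(1+\frac32T(\theta\kappa\sigma)^2\big)$. By Markov's inequality, outside an event of probability at most $e^{1-L}<\delta/2$,
$$\theta T\|\xi\|\le h(S_T)\le L+\tfrac32T(\theta\kappa\sigma)^2.$$
Divide by $\theta T$, and use the definition of $\theta$ together with $\theta\kappa\sigma\le\sqrt{L/T}$. $\square$

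## Appendix B. Learning guarantees for scalar states: proofs

*Proof of Proposition 3.5.* At $\widehat w_\lambda=w+u$, the derivative of the objective (2) in the direction $u$ vanishes. The residuals are $\varepsilon_t+(f_\star-f_w)(X_t)-f_u(X_t)$, so this says
$$\|f_u\|_T^2+\lambda\|u\|^2=\langle f_\star-f_w,f_u\rangle_T+\langle\xi-\lambda w,u\rangle.$$
The right side is at most
$$\tfrac12\|f_\star-f_w\|_T^2+\tfrac12\|f_u\|_T^2+\tfrac1{2\lambda}\|\xi-\lambda w\|^2+\tfrac\lambda2\|u\|^2.$$
Rearranging proves the claim. $\square$

*Proof of Theorem 3.3.* With probability at least $1-\delta$, the events of Propositions 3.6 and 3.7 both hold. By Cauchy–Schwarz, the latter gives
$$4\|\xi\|^2\le(5^2+4^2)\,\kappa^2\left(\frac{\sigma^2L}T+\frac{M^2L^2}{T^2}\right).$$
Inserting this in (6) with $w=w_\star$ gives (4). The remaining claims follow by substituting the value of $\lambda$. $\square$

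*Proof of Theorem 3.2.* For $T\ge2$ take $\delta=T^{-2}$. The hypothesis on $\lambda_T$ gives $\sqrt{L/T}=o(\lambda_T)$, so $\lambda_T\ge\lambda_{\min}$ for large $T$. By the Borel–Cantelli lemma, almost surely the events of Propositions 3.6 and 3.7 hold for all large $T$. Then $\|\xi\|=o(\lambda_T)$, and for each fixed $w$ inequality (6) gives
$$\|\widehat f_{\lambda_T}-f_w\|_\pi^2\le2\|f_\star-f_w\|_T^2+o(1).$$

The function $\varphi=(f_\star-f_w)^2$ is bounded by $(R+\kappa\|w\|)^2$. Its time average $A_T=\|f_\star-f_w\|_T^2$ tends to $\pi\varphi$ almost surely, by the classical subsequence argument. Indeed, Lemma A.1 gives $\sum_k\mathbb E(A_{k^2}-\pi\varphi)^2<\infty$, and boundedness gives $|A_T-A_{k^2}|=O(1/k)$ for $k^2\le T<(k+1)^2$. Hence, by the triangle inequality,
$$\limsup_{T\to\infty}\|\widehat f_{\lambda_T}-f_\star\|_\pi\le(1+\sqrt2)\,\|f_\star-f_w\|_\pi\quad\text{almost surely}.$$
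Apply this along a sequence of vectors $w$ for which the right side tends to zero. $\square$

## Appendix C. Further proofs

*Proof of Theorem 4.1.* Put $\varepsilon_t=Y(X_{t+1})-f_\star(X_t)$ and $\xi=\frac1T\sum_{t<T}\Phi(X_t)\otimes\varepsilon_t$, where $\phi\otimes\varepsilon$ is the operator $y\mapsto\langle\varepsilon,y\rangle\phi$. We check the three propositions of Section 3.4, with Hilbert–Schmidt operators in place of vectors of $\mathcal H$.

The proof of Proposition 3.5 applies because $\langle f_U(X_t),\varepsilon_t\rangle_{\mathcal Y}=\langle U,\Phi(X_t)\otimes\varepsilon_t\rangle_{\rm HS}$.

The proof of Proposition 3.7 applies because $\Phi(X_t)\otimes\varepsilon_t$ has conditional mean zero given $\mathcal F_t$ and Hilbert–Schmidt norm at most $\kappa\|\varepsilon_t\|_{\mathcal Y}$.

The proof of Proposition 3.6 did not use $\mathcal X=\mathbb R$. On its event, apply it to $u=Ue_i$, where $(e_i)$ is an orthonormal basis of $\mathcal Y$, and sum over $i$. Since $\|f_U(x)\|_{\mathcal Y}^2=\sum_if_{Ue_i}(x)^2$, we obtain
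$$\|f_U\|_\pi^2\le2\big(\|f_U\|_T^2+\lambda_{\min}\|U\|_{\rm HS}^2\big)\qquad\text{for all }U.$$

Thus (6) holds with $W$ in place of $w$, and the proof of Theorem 3.3 applies without change. $\square$
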